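# THE VOLUME OF A POLYTOPE AS A FRACTION: HARDNESS FOR ITERATED COUNTING AND FOR PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A #P oracle gives polynomially many bits of the volume of a rational polytope defined by inequalities, but the volume written as a fraction can be exponentially long. We study the problem of finding how long it is. We show that finding the length of the exact denominator, to within one bit, is complete for $\#\mathrm P^{\#\mathrm P}$ under polynomial time Turing reductions. We then show that it is PSPACE-hard to decide whether the volume is within $2^{-b}$ of a fraction with denominator at most $2^a$, when $a$ and $b$ are given in binary. Both lower bounds hold for polytopes in $\mathbf R^n$ defined by $2n+2$ inequalities with integer data between $-3$ and $3$.

## 1 Introduction

A measurement has to be written down, and for much of history this meant finding a fraction with few digits. Archimedes' $22/7$ and Zu Chongzhi's $355/113$ are the best known examples. Continued fractions later made the search routine: once a number is known accurately, Euclid's algorithm finds the simplest fraction near it. We show here that, for the volume of a polytope, this last step can be the hardest part of the problem.

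Let $P\subseteq\mathbf R^n$ be a polytope given by rational inequalities, with $n$ part of the input. Its volume can be approximated in random polynomial time [10]. Exact computation is #P-hard, as shown by Dyer and Frieze [8] (see also Khachiyan [15]), and Brightwell and Winkler [6] proved that this remains so for small coefficients. In the other direction, a #P oracle yields any polynomial number of bits of the volume [8]. The problem is therefore commonly described as both #P-hard and #P-easy [13].

In Section 3.2 of their survey [9], Dyer and Frieze explain why the number of bits has to be restricted. An example of Lawrence [16] has a volume whose denominator is exponentially long. This objection concerns only the size of the output. It leaves open whether a #P oracle can answer questions about the fraction which have short answers. The first such question is how long the fraction is, either exactly or when an error of $2^{-b}$ is allowed. The position is as follows.

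| Error allowed | Finding the length of the shortest fraction | Source |
|---|---|---|
| $2^{-b}$, with $b$ in unary | polynomial time with a #P oracle, given a factor 2 of slack in the error | Dyer and Frieze [8] |
| none | complete for $\#\mathrm P^{\#\mathrm P}$, to within one bit | this paper |
| $2^{-b}$, with $b$ in binary | PSPACE-hard, even with both kinds of slack | this paper |

So the upper bound of [8, 9] does not extend to the exact fraction unless the counting hierarchy collapses. Moreover, the difficulty does not seem to increase steadily with the precision. The best approximate fraction is harder than the exact one, unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P^{\#\mathrm P}}$.

We know of no earlier hardness result beyond #P for the volume of a single explicitly given polytope. Such hardness does not follow merely from the numbers being long. The sign and the digits of an integer given by a straight-line program can be found within the counting hierarchy [2], and the same has recently been shown for deciding the existential theory of the reals [17]. Our results do, however, depend on exponentially fine precision. They give no new lower bound for comparing the volume with a rational number written out in the input.

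Section 2 states the results precisely. In Section 3 we develop Lawrence's example into a way of building any succinctly described sum of fractions into a volume, using only small coefficients. Section 4 treats the exact fraction. Section 5 treats the approximate one, by constructing a number whose rational approximations evaluate a quantified Boolean formula. Section 6 notes what remains open.

## 2 Definitions and results

All polytopes are bounded, have nonempty interior, and are given by rational inequalities. We call a polytope in $\mathbf R^n$ *small* if it is given by $2n+2$ inequalities whose coefficients and right hand sides are integers in $[-3,3]$. We write $\lg$ for $\log_2$, and $\operatorname{den}(x)$ for the denominator of a rational $x$ in lowest terms. Let

$$q_\infty(P)=\operatorname{den}(\mathrm{vol}_n(P)),\qquad q_b(P)=\min\{\operatorname{den}(x):x\in\mathbf Q,\ |x-\mathrm{vol}_n(P)|\le2^{-b}\}.$$

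A function is in $\#\mathrm P^{\#\mathrm P}$ if it counts the accepting paths of a nondeterministic polynomial time machine with a #P oracle. The counting hierarchy is $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots$, and is contained in PSPACE. (See [22].)

**Theorem 1** *Given $P$, an integer within 1 of $\lg q_\infty(P)$ can be found in polynomial time with one call to a $\#\mathrm P^{\#\mathrm P}$ function. Conversely, every $\#\mathrm P^{\#\mathrm P}$ function can be computed in polynomial time with one call to any procedure which finds such an integer for small polytopes.*

**Theorem 2** *Given a small polytope $P$ and positive integers $a,b$ in binary, it is PSPACE-hard, under polynomial time many-one reductions, to decide whether $q_b(P)\le2^a$. This holds even under the promise that either $q_{b+1}(P)\le2^{a-2}$ or $q_b(P)\ge2^{a+2}$.*

Thus a polynomial time algorithm with a #P oracle for the first problem would give $\mathrm{CH}=\mathrm P^{\#\mathrm P}$. If the second problem lies anywhere in CH, then $\mathrm{CH}=\mathrm{PSPACE}$.

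For comparison, suppose $b$ is in unary. By [8], a #P oracle finds the volume to within $2^{-b-2}$. Euclid's algorithm then finds the simplest fraction within $3\cdot2^{-b-2}$ of this estimate. Its denominator lies between $q_b(P)$ and $q_{b+1}(P)$, so it decides the promise problem of Theorem 2.

Both proofs use the following notion. A *succinct sum* is a number

$$S=\sum_{\omega\in\{0,1\}^r}\frac{c(\omega)}{d(\omega)},\tag{1}$$

presented by a Boolean circuit which computes the integers $c(\omega)$ and $d(\omega)>0$ in binary. To specify the circuit it is enough to give a polynomial time procedure for the terms. Strings which encode no term contribute zero. We use freely the fact that primality can be tested in polynomial time [1]. The next lemma is standard.

**Lemma 1** *Given $P$, we can express $\mathrm{vol}_n(P)$ as a succinct sum in polynomial time.*

**Proof** Name each nonempty face $F$ by the set of all inequalities which are tight on it. Linear programming decides whether a set is such a name. If so, it finds $\dim F$ and a relative interior point $p_F$ depending only on the name. The simplices $\mathrm{conv}\{p_{F_0},\dots,p_{F_n}\}$, taken over chains $F_0\subset\dots\subset F_n$ with $\dim F_i=i$, triangulate $P$. Let $\omega$ encode the chain, and let the term be the volume of its simplex. □

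Our reductions will be correct for all sufficiently long inputs. The finitely many others can be handled by a table.

## 3 Building a sum into a volume

In this section we prove a converse to Lemma 1.

**Theorem 3** *Given a succinct sum $S$, we can compute in polynomial time a small polytope $P\subseteq\mathbf R^n$, a nonzero integer $\Delta$ and a power of two $\Lambda\ge1$, both written in binary, such that*

$$\Delta\,\mathrm{vol}_n(P)-\Lambda S\in\mathbf Z.$$

The polytope is a projective image of a slab of a cube. We first find the volume of such a body, and then arrange that the vertices of the cube inside the slab carry the terms of $S$.

### 3.1 A slab of the cube

The two tools here, inclusion-exclusion over the vertices and a projective map, are those of [8, 9, 16].

Let $u(w)=Mw+\beta$ be an invertible affine map of $\mathbf R^n$, and let $\ell(w)$ be a linear form. Suppose that

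$$\ell(w)=a_0+\sum_{i=1}^na_iu_i(w),$$

where $a_0,\dots,a_n\in2^{-k}\mathbf Z$ and $a_1,\dots,a_n>0$. Let $P$ be the image of $\{w:u(w)\in[0,1]^n,\ 0\le\ell(w)\le1\}$ under the map $w\mapsto w/(1+\ell(w))$. The inverse map is $w\mapsto w/(1-\ell(w))$, so $P$ is defined by

$$0\le(Mw)_i+\beta_i(1-\ell(w))\le1-\ell(w)\quad(1\le i\le n),\qquad0\le2\ell(w)\le1.\tag{2}$$

For $v\in\{0,1\}^n$ put $\ell_v=a_0+\sum a_iv_i$ and $|v|=\sum v_i$.

**Lemma 2**

$$n!\,|\det M|\Big(\prod_{i=1}^na_i\Big)\mathrm{vol}_n(P)\;-\sum_{v:\,0\le\ell_v<1}\frac{(-1)^{|v|}}{1+\ell_v}\ \in\ 2^{-(k+1)n}\mathbf Z.$$

**Proof** Write $x_+=\max(x,0)$. By inclusion-exclusion, the part of the unit cube where $a_0+\sum a_iu_i\le s$ has volume

$$\frac1{n!\prod_{i=1}^n a_i}\sum_v(-1)^{|v|}(s-\ell_v)_+^n.$$

The projective map has Jacobian $(1+\ell)^{-n-1}$. Hence the first term in the lemma equals $\sum_v(-1)^{|v|}I(\ell_v)$, where

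$$I(c)=\int_0^1\frac{n(s-c)_+^{n-1}}{(1+s)^{n+1}}\,ds.$$

Clearly $I(c)=0$ for $c\ge1$. For $s>c$ and $c\ne-1$, the integrand is the derivative of $\frac1{1+c}\big(\frac{s-c}{1+s}\big)^n$. With $\gamma=(1-c)/2$ this gives

$$I(c)=\frac{\gamma^n}{1+c}=\frac1{1+c}-\frac12\sum_{i=0}^{n-1}\gamma^i\qquad(0\le c<1),$$

$$I(c)=\frac{\gamma^n-(-c)^n}{1+c}=\frac12\sum_{i=0}^{n-1}\gamma^i(-c)^{n-1-i}\qquad(c<0).$$

The last expression is valid at $c=-1$ by continuity. When $c\in2^{-k}\mathbf Z$, both of the halved sums lie in $2^{-(k+1)n}\mathbf Z$. □

### 3.2 Signs

The sum in Lemma 2 has numerators $\pm1$. We put $S$ in this form by the usual encoding of a circuit as a cubic polynomial modulo 2 (compare [11]).

**Lemma 3** *Given a succinct sum $S$, we can compute in polynomial time integers $k\ge1$ and $\mu\ge0$, in unary, and a multilinear polynomial $f(\xi_1,\dots,\xi_k,x_1,\dots,x_m)$ over $GF(2)$ of degree at most 3, such that*

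$$\sum_{\xi\in\{0,1\}^k}\ \sum_{x\in\{0,1\}^m}\frac{(-1)^{f(\xi,x)}}{1+\sum_i2^{-i}\xi_i}=2^\mu S.$$

**Proof** Choose $k$ so that all $|c(\omega)|$ and $d(\omega)$ in (1) are less than $2^k$. Multiply the numerator and denominator of each term by a power of two, so that $2^k\le d(\omega)<2^{k+1}$ and $|c(\omega)|\le4^k$. Let $j(\xi)=2^k(1+\sum2^{-i}\xi_i)$. Put $g(\xi,\omega)=c(\omega)$ if $d(\omega)=j(\xi)$, and $g(\xi,\omega)=0$ otherwise.

For integers $0\le t<2\cdot4^k$, let $B(\xi,\omega,t)$ be 0 if $t<4^k+g(\xi,\omega)$ and 1 otherwise. Then $\sum_t(-1)^B=2g(\xi,\omega)$.

Take a circuit for $B$ consisting of $G$ NAND gates. Give gate $i$ two new variables $p_i,\lambda_i$, where $p_i$ stands for its value, and let $p_i',p_i''$ be the variables at its inputs. Let $f$ be the multilinear reduction of

$$p_{\rm out}+\sum_{i=1}^G\lambda_i(p_i+1+p_i'p_i''),$$

and let $x$ consist of $\omega$, the bits of $t$, the $p_i$ and the $\lambda_i$. Summing $(-1)^f$ over the $\lambda_i$ gives zero unless every $p_i$ is correct, and then it gives $2^G(-1)^B$. Hence $\sum_x(-1)^{f(\xi,x)}=2^{G+1}\sum_\omega g(\xi,\omega)$, and the lemma holds with $\mu=G+1+k$. □

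### 3.3 The polytope

The $a_i$ will be large, while $M$ must have small entries. We generate the large numbers by repeated doubling. Each doubling adds a coordinate to the cube and so affects the signs $(-1)^{|v|}$. We use these extra signs to produce $f$.

**Proof of Theorem 3** Take $f$ from Lemma 3. A *block* is a set of one, two or three of its variables. Its *target* $\tau$ is 1, 3 or 4 respectively. If $s$ is the integer sum of its variables under a 0-1 assignment, then $0\le\tau-s\le4$. The number of ones in the binary expansion of $\tau-s$ has the following parity.

| Block | $\tau-s$ for $s=0,1,\dots$ | Parity of the number of ones |
|---|---|---|
| $\{p\}$ | $1,0$ | $1+p$ |
| $\{p,p'\}$ | $3,2,1$ | $p+p'+pp'$ |
| $\{p,p',p''\}$ | $4,3,2,1$ | $1+p+p'+p''+pp'p''$ |

Start with one block for each monomial of $f$ of degree 2 or 3. Modulo 2, the sum of $|\xi|+|x|$ and the parities of these blocks is $f$ plus an affine function. For each variable add one singleton block if it occurs in that affine function, and two if it does not. We now have a list of $R$ blocks, with sums $s_r$ and targets $\tau_r$. Every variable occurs in some block, and

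$$|\xi|+|x|+\sum_{r=1}^R(\text{number of ones in }\tau_r-s_r)\equiv f(\xi,x)+e\pmod2\tag{3}$$

for a known constant $e$.

Let $n=k+m+3R$ and $w=(z_1,\dots,z_k,x_1,\dots,x_m,y_1,\dots,y_{3R})$. Put $z_{k+1}=y_0=0$. Write $\tau_r=4\tau_{r,1}+2\tau_{r,2}+\tau_{r,3}$ in binary. Define $u(w)=(\xi,x,\sigma)$ by

$$\begin{aligned}
\xi_i&=2z_i-z_{i+1},\\
\sigma_{3r-2}&=y_{3r-2}-2y_{3r-3}+\tau_{r,1},\\
\sigma_{3r-1}&=y_{3r-1}-2y_{3r-2}+\tau_{r,2},\\
\sigma_{3r}&=y_{3r}-2y_{3r-1}+\tau_{r,3}-s_r,
\end{aligned}$$

where $s_r$ is now regarded as a linear form in $z$ and $x$. Let $\ell(w)=y_{3R}+z_1$.

The matrix $M$ is block triangular with $|\det M|=2^k$. Its entries lie in $[-2,2]$, and those of $\beta$ are 0 or 1. Thus (2) has integer data in $[-3,3]$.

Put $\sigma^{(r)}=4\sigma_{3r-2}+2\sigma_{3r-1}+\sigma_{3r}$. Solving the recurrences gives

$$\ell=\sum_{r=1}^R8^{R-r}(\sigma^{(r)}+s_r-\tau_r)+\sum_{i=1}^k2^{-i}\xi_i.\tag{4}$$

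Every coordinate of $u$ has a positive coefficient here, and all coefficients lie in $2^{-k}\mathbf Z$. So Lemma 2 applies.

At a vertex $v=(\xi,x,\sigma)$ of the cube, the first sum in (4) is an integer and the second lies in $[0,1)$. Thus $0\le\ell_v<1$ if and only if the first sum vanishes. By uniqueness of expansions in base 8, this means that $\sigma^{(r)}=\tau_r-s_r$ for all $r$. So each $(\xi,x)$ extends to exactly one such vertex. This vertex has $\ell_v=\sum2^{-i}\xi_i$ and, by (3), sign $(-1)^{f(\xi,x)+e}$. In particular $\ell$ takes both values 0 and $\frac12$ on the cube, so $P$ has nonempty interior.

The sum in Lemma 2 is therefore $(-1)^e2^\mu S$. The theorem follows with

$$\Delta=(-1)^e\,n!\,2^{k+(k+1)n}\prod_{i=1}^na_i,\qquad\Lambda=2^{\mu+(k+1)n}.\qquad\square$$

**Remark 1** If we keep only the coordinates $z$ and put $\ell=z_1$, the sum in Lemma 2 is $2^n\sum\pm1/j$, taken over $2^n\le j<2^{n+1}$. Every odd prime in this range then divides $q_\infty(P)$. So Lawrence's exponentially long denominators do not require large coefficients.

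## 4 The exact fraction

Here we prove Theorem 1. Deciding whether one prime divides the denominator takes one round of counting, and adding up the contributions of all primes takes a second.

### 4.1 The upper bound

By Lemma 1, write $V=\mathrm{vol}_n(P)$ in the form (1), with all $d(\omega)<2^k$. Then $q_\infty(P)=\prod p^{e_p}$, where $p$ runs over the primes below $2^k$ and $0\le e_p\le k$.

Each $p^kc(\omega)/d(\omega)$ has denominator prime to $p$, and so has a residue in $\{0,\dots,p^k-1\}$. The sum of these residues is a #P function, and is congruent to $p^kV$ modulo $p^k$. Its greatest common divisor with $p^k$ is $p^{k-e_p}$. Thus $e_p$ can be found in polynomial time with a #P oracle.

Let $l_p$ be an integer within 1 of $8^k\lg p$, computed in polynomial time. Then $\sum_pe_pl_p$ is a $\#\mathrm P^{\#\mathrm P}$ function. After division by $8^k$ it is within $k4^{-k}\le\frac14$ of $\lg q_\infty(P)$. We round it to the nearest integer.

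### 4.2 The lower bound

Fix a nondeterministic polynomial time machine with an oracle $\chi\in\#\mathrm P$, and an input. Following Torán [22], we guess the oracle's answers and check them all at once.

Let $x\in\{0,1\}^s$ list the nondeterministic choices and the claimed answers $t_1,t_2,\dots$, in a format which encodes each run uniquely. If $x$ does not describe an accepting run with these answers, put $F(x)=1$. Otherwise let $y_1,y_2,\dots$ be the queries made, and put $F(x)=\sum_i(\chi(y_i)-t_i)^2$. The number of accepting paths is then $2^s-Z$, where

$$Z=|\{x:F(x)\ne0\}|.$$

Expanding the squares shows that $F(x)=\sum_\omega g(x,\omega)$, where $\omega$ has polynomial length and the integer $g(x,\omega)$ is computable in polynomial time.

Choose $L$, at least the input length and polynomially bounded in it, with $s\le L$ and $|F(x)|<2^L$ for all $x$. Put $J=2^{L^3}$ and $h=2^{-s}J$. Reading $x$ as an integer, let $I_x=(J+xh,\,J+(x+1)h]$. Consider the succinct sum

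$$S=\sum_x\ \sum_{p\in I_x,\ p\text{ prime}}\frac{F(x)}p.$$

Since $|F(x)|<p$, its denominator is the product of the primes in those $I_x$ for which $F(x)\ne0$.

The prime number theorem, with the classical error term [7], states that

$$\sum_{p\le y}\ln p=y+O\big(y\,e^{-c\sqrt{\ln y}}\big)$$

for some constant $c>0$. Apply this at the ends of each interval. For a constant $c'>0$ we obtain

$$\ln\operatorname{den}(S)=Zh+O\big(2^sJe^{-c'L^{3/2}}\big)=(Z+o(1))h,$$

since $2^sJ\le4^Lh$.

Now apply Theorem 3 to $S$. Then $q_\infty(P)$ divides $\Delta\operatorname{den}(S)$, and $\operatorname{den}(S)$ divides $\Lambda q_\infty(P)$. So the logarithms of the two denominators differ by at most a polynomial in $L$, whereas $h\ge2^{L^3-L}$. Hence, if $E$ is within 1 of $\lg q_\infty(P)$, we have $(E\ln2)/h=Z+o(1)$. Rounding gives $Z$, and this completes the proof of Theorem 1. □

## 5 The shortest approximate fraction

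We give the reduction for Theorem 2 first, using three lemmas. These are proved in Sections 5.2 to 5.4.

### 5.1 The reduction

For $\alpha\in\{0,\pm1\}$ let

$$A(\alpha)=\begin{pmatrix}\alpha&\alpha^2-1\\1&\alpha\end{pmatrix},$$

with rows and columns numbered 0 and 1. For a sequence $\alpha_1,\dots,\alpha_N$ write $W=A(\alpha_1)\cdots A(\alpha_N)$. The first lemma turns a formula into such a product.

**Lemma 4** *Given a quantified Boolean formula $\Phi$ of length $L$, we can compute in polynomial time an integer $N=2^{O(L)}$ and a circuit for a map $i\mapsto\alpha_i$ such that $W_{00}\ne0$, and $W_{01}=0$ if and only if $\Phi$ is false.*

The second turns the product into a number. Let $\alpha_{i,k}=\alpha_i$ for even $k$ and $\alpha_{i,k}=1$ for odd $k$. Define

$$h_k=\sum_{i=1}^N\alpha_{i,k}\,\rho^{\gamma_i+ik}\quad(0\le k\le2N),\qquad\gamma_i=N(N-1)-i(i-1).\tag{5}$$

Let $C=(N+1)^{2N+2}$, let $\kappa\ge8C$ be a power of two, and put

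$$\rho=\kappa^4,\quad H=\rho^{4N^2},\quad\Gamma=H^{N+2},\quad T=\Gamma^8,\quad\epsilon=\kappa^{-2}\rho^{2N^2}T^{-2N-1},$$

$$Y=\sum_{k=0}^{2N}h_kT^{-k-1}.\tag{6}$$

When (5) is substituted in (6), each term involves at most one $\alpha_i$. Nevertheless the rational approximations to $Y$ depend on the whole product.

**Lemma 5** *Suppose $W_{00}\ne0$.*

*(i) If $W_{01}=0$, some fraction with denominator at most $\Gamma T^N$ lies within $\epsilon/\kappa$ of $Y$.*

*(ii) If $W_{01}\ne0$, every fraction at distance less than $\kappa\epsilon$ from $Y$ has denominator at least $\Gamma^6T^N$.*

We cannot apply Theorem 3 to (6) directly, because its terms have exponentially long denominators. The third lemma removes this obstacle.

**Lemma 6** *Suppose a circuit computes integers $c(\omega)$ and $e(\omega)\ge0$ in binary, and let $Y=\sum_\omega c(\omega)2^{-e(\omega)}$. Given the circuit and a positive integer $b'$ in binary, we can construct in polynomial time a succinct sum $S$ such that $S-Y$ is within $2^{-b'}$ of an integer.*

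**Proof of Theorem 2** Deciding whether a quantified Boolean formula $\Phi$ is false is PSPACE-complete [20]. Apply Lemma 4, and take $\lg\kappa=4N^2+2^L$. Since $C\le2^{4N^2}$, we have $\kappa\ge8C$.

The numbers $\kappa,\rho,\Gamma,T$ and $1/\epsilon$ are powers of two whose exponents have $O(L)$ bits. Also $\rho^{\gamma_i+ik}\le\rho^{3N^2}\le T$. So (5) and (6) present $Y$ in the form needed for Lemma 6, with $\omega=(i,k)$. Apply that lemma with $2^{-b'}=\epsilon/\kappa$, and then apply Theorem 3. We obtain a small polytope $P$ whose volume $V$ satisfies

$$\Delta V=\Lambda(Y+\delta)+K,\qquad|\delta|\le\epsilon/\kappa,\quad K\in\mathbf Z.\tag{7}$$

All this takes time polynomial in $L$, so $\Delta$ and $\Lambda$ have polynomially many bits. As $\lg\kappa\ge2^L$, for large $L$ we have

$$4\Lambda|\Delta|\le\kappa\le\Gamma.$$

Define $a$ and $b$ by $2^a=\Gamma^3T^N$ and $2^{-b}=\epsilon$. Both have $O(L)$ bits.

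Suppose $\Phi$ is false, and let $x$ be the fraction in Lemma 5(i). By (7), the fraction $(\Lambda x+K)/\Delta$ is within $2\Lambda\epsilon/\kappa\le\epsilon/2$ of $V$. Its denominator is at most $|\Delta|\Gamma T^N$. Hence $q_{b+1}(P)\le2^a/\Gamma$.

Suppose $\Phi$ is true, and let $x$ be any fraction within $\epsilon$ of $V$. By (7), the fraction $(\Delta x-K)/\Lambda$ is within $|\Delta|\epsilon+\epsilon/\kappa<\kappa\epsilon$ of $Y$. Lemma 5(ii) gives $\Lambda\operatorname{den}(x)\ge\Gamma^6T^N$. Hence $q_b(P)\ge2^a\Gamma^2$.

Since $\Gamma\ge4$, the theorem follows. □

### 5.2 Formulae and matrices

We use Barrington's commutator method [4], in the form for free groups due to Robinson [18]. Its use for PSPACE is also known (see [5]). We include the details because we need a test on a single matrix entry.

**Proof of Lemma 4** The matrices

$$X=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad U=\begin{pmatrix}1&2\\0&1\end{pmatrix}$$

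freely generate a free group [19]. The conjugates $U^{-j}XU^j$ $(j\ge0)$ freely generate a subgroup of it.

By adding dummy variables, assume $\Phi=\exists x_1\forall x_2\cdots\exists x_{m-1}\forall x_m\,\phi(x)$, where $m\ge2$ is even and $m=O(L)$. Regard the binary strings $\nu$ of length at most $m$ as the nodes of a tree. Give a leaf $\nu$ the value $\phi(\nu)$, and every other node the NAND of the values of its children. Two levels of NAND form an OR of ANDs, so the root has the value of $\Phi$.

For a leaf $\nu$, read as an integer, let $g_\nu=U^{-\nu}XU^\nu$. Let $w_\nu=g_\nu$ if the leaf is true, and $w_\nu=I$ otherwise. For the other nodes put

$$g_\nu=[g_{\nu0},g_{\nu1}],\qquad w_\nu=[g_{\nu0},g_{\nu1}]\,[w_{\nu0},w_{\nu1}]^{-1},$$

where $[g,g']=gg'g^{-1}g'^{-1}$. By induction, $w_\nu=g_\nu$ if $\nu$ is true and $w_\nu=I$ if it is false. Also $g_\nu$ is a nonempty reduced word in the generators belonging to the leaves below $\nu$, because the two children use disjoint sets of generators. So the element $w$ at the root equals $I$ if and only if $\Phi$ is false.

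Write $g_\nu$ and $w_\nu$ as words in the letters $X^{\pm1},U^{\pm1},I$. Pad them with $I$ so that at height $j$ they have length $2^{m+1}8^j$. A word at height $j>0$ then consists of eight equal parts, each of which is padding, a word of a child, or the inverse of one. Any letter of $w$ can therefore be found in polynomial time by descending the tree.

Direct multiplication gives

$$A(\pm1)^2A(0)^2=-X^{\pm1},\qquad A(0)A(\mp1)^2A(0)=-U^{\pm1},\qquad A(0)^4=I.$$

Replace each letter by the corresponding four matrices. This gives a sequence of length $N=2^{4m+3}$ with $W=\pm w$.

Since $w\equiv I\pmod2$, the entry $W_{00}$ is odd. If $w=I$ then $W_{01}=0$. Conversely, if $W_{01}=0$ then $w=\pm X^t$ for some integer $t$, so $w^2=X^{2t}$. But $w$ lies in the commutator subgroup of the free group, so $t=0$. Thus $w^2=I$, and hence $w=I$. □

### 5.3 Hankel determinants

Let $D_m=\det(h_{r+s})_{0\le r,s<m}$. Such determinants classically govern the rational approximation of a power series, and the formulae (8) and (9) below come from that theory [21]. We have chosen (5) so that the leading terms of (8) are counted by a product of $2\times2$ matrices. (For related questions on Euclid's algorithm for polynomials, see [3]. Degenerations like the following may be known in that setting.)

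**Lemma 7** *Regard $\rho$ in (5) as an indeterminate. For $m\in\{N,N+1\}$ let*

$$E_m=Nm(m-1)+\sum_{i=1}^{N-1}i(i+1).$$

*Then $D_m$ has degree at most $E_m$, and its coefficient of $\rho^{E_m}$ is $W_{0,m-N}$. The absolute values of its coefficients sum to at most $C$.*

**Proof** The absolute values of the coefficients of each $h_k$ sum to at most $N$. The corresponding sum for $D_m$ is therefore at most $m!N^m\le C$.

For $1\le i\le N$, take two points $x=\pm\rho^i$ at *level* $i$, with weights $w(x)=\frac12(\alpha_i\pm1)\rho^{\gamma_i}$. Then $h_k=\sum_xw(x)x^k$. The Cauchy–Binet and Vandermonde formulae give

$$D_m=\sum_{|J|=m}\ \prod_{x\in J}w(x)\prod_{\{x,x'\}\subseteq J}(x-x')^2,\tag{8}$$

where $J$ runs over sets of points.

Fix $J$. Let $\nu_i$ be the number of its points at levels up to $i$, and put $s_i=\nu_i-i$. Thus $s_0=0$ and $s_N=m-N$. If the higher of the levels of $x$ and $x'$ is $i$, then $(x-x')^2$ has leading term $\rho^{2i}$ when the levels differ, and equals $4\rho^{2i}$ when they agree. So the term for $J$ has degree at most

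$$\sum_{i=1}^N\Big(\gamma_i(\nu_i-\nu_{i-1})+i\big(\nu_i(\nu_i-1)-\nu_{i-1}(\nu_{i-1}-1)\big)\Big).$$

Sum by parts, using $\gamma_N=0$ and $\gamma_i-\gamma_{i+1}=2i$. The bound becomes

$$Nm(m-1)+\sum_{i=1}^{N-1}\big(2i\nu_i-\nu_i(\nu_i-1)\big)=E_m-\sum_{i=1}^{N-1}s_i(s_i-1).$$

This is at most $E_m$, with equality exactly when every $s_i$ is 0 or 1.

Fix such a sequence $(s_i)$, and add the coefficients of $\rho^{E_m}$ over the sets $J$ which produce it. Level $i$ contains $1+s_i-s_{i-1}$ points of $J$, and the sum factorises over the levels. The factor from level $i$ is as follows.

- If $(s_{i-1},s_i)=(1,0)$, no point is chosen and the factor is 1.
- If $s_{i-1}=s_i$, either point may be chosen and the factor is $\frac12(\alpha_i+1)+\frac12(\alpha_i-1)=\alpha_i$.
- If $(s_{i-1},s_i)=(0,1)$, both are chosen and the factor is $4\cdot\frac12(\alpha_i+1)\cdot\frac12(\alpha_i-1)=\alpha_i^2-1$.

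In each case the factor is the $(s_{i-1},s_i)$ entry of $A(\alpha_i)$. Summing over $s_1,\dots,s_{N-1}$ gives $W_{0,m-N}$. □

**Proof of Lemma 5** Now $\rho=\kappa^4$, so the $h_k$ are integers. Define the integer polynomial

$$Q(t)=\sum_{l=0}^NQ_lt^l=\det\begin{pmatrix}h_0&h_1&\cdots&h_N\\\vdots&\vdots&&\vdots\\h_{N-1}&h_N&\cdots&h_{2N-1}\\1&t&\cdots&t^N\end{pmatrix}.\tag{9}$$

Then $Q_N=D_N$. Replacing the last row by $(h_r,\dots,h_{r+N})$ shows that $\sum_lQ_lh_{r+l}$ is 0 for $0\le r<N$, and is $D_{N+1}$ for $r=N$.

We have $\sum_k|h_k|\le(2N+1)N\rho^{3N^2}\le H$. Bounding each determinant by the product of its absolute row sums gives

$$\sum_l|Q_l|\le(N+1)H^N\le H^{N+1},\qquad|D_{N+1}|\le H^{N+1}.$$

In the expansion $Q(T)Y=\sum_{l,k}Q_lh_kT^{l-k-1}$, the terms with $k<l$ sum to an integer $p$. Grouping the others by $r=k-l$, we find

$$Q(T)Y=p+(D_{N+1}+\theta)T^{-N-1},\qquad Q(T)=(D_N+\theta')T^N,\tag{10}$$

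where $|\theta|,|\theta'|\le H^{N+2}/T\le\frac14$.

Since $W_{00}$ is a nonzero integer and $\rho\ge2C$, Lemma 7 gives

$$\tfrac14\rho^{E_N}\le|D_N+\theta'|\le2C\rho^{E_N}.\tag{11}$$

In particular $q=|Q(T)|$ is positive. Let $x=p/Q(T)$ and $\eta=|Y-x|$. From (10),

$$\eta=\frac{|D_{N+1}+\theta|}{|D_N+\theta'|}\,T^{-2N-1},\qquad q\le\Gamma T^N,\qquad q\eta\le\Gamma T^{-N-1}.\tag{12}$$

Note also that $E_{N+1}-E_N=2N^2$.

If $W_{01}=0$, Lemma 7 gives $|D_{N+1}+\theta|\le2C\rho^{E_{N+1}-1}$. By (11) and (12),

$$\eta\le8C\rho^{2N^2-1}T^{-2N-1}\le\epsilon/\kappa.$$

So $x$ is the fraction required in (i).

If $W_{01}\ne0$, Lemma 7 gives $|D_{N+1}+\theta|\ge\frac14\rho^{E_{N+1}}$, and so

$$\eta\ge\frac{\rho^{2N^2}}{8C}\,T^{-2N-1}\ge\kappa\epsilon.$$

Let $x'$ be a fraction with denominator $q'$ and $|Y-x'|<\kappa\epsilon$. Then $x'\ne x$, so $1/(qq')\le|x-x'|\le2\eta$. By (12), $q'\ge T^{N+1}/(2\Gamma)\ge\Gamma^6T^N$. This proves (ii). □

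### 5.4 Prescribing the binary digits

It remains to prove Lemma 6. The integral over $[0,1]$ of an integer polynomial is a sum of fractions whose denominators are at most one more than the degree. The numerators may be very long, but modulo 1 only their residues matter. These can be found by summing over roots of unity, a known device for prime moduli (see [14]). We need it for all moduli.

Write $[t^i]g$ for the coefficient of $t^i$ in $g$. A *straight-line program* builds a polynomial from $t$ and integers by addition, subtraction and multiplication.

**Lemma 8** *Let $g\in\mathbf Z[t]$ be given by a straight-line program. Let integers $E>\deg g$, $0\le i<E$ and $j\ge1$ be given in binary. There are integers $\psi(\pi)$, indexed by the strings $\pi$ of a polynomial length and computable in polynomial time from $\pi$ and these data, such that*

$$[t^i]g\equiv\sum_\pi\psi(\pi)\pmod j.$$

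**Proof** Let $p$ be a prime dividing $j$, let $p^s$ be the largest power of $p$ dividing $j$, and let $\mathcal R=\mathbf Z/p^s\mathbf Z$. Take the least $d\ge s$ with $p^d>E$, and put $r=p^d-1$.

Multiplication by $t^l$ on $\mathcal R[t]/(t^r-1)$ has trace $r$ if $r$ divides $l$, and trace 0 otherwise. Now $r\ge E$, and $r=-1$ in $\mathcal R$. So multiplication by $-t^{r-i}g$ has trace $[t^i]g$ modulo $p^s$.

Modulo $p$, the polynomial $t^r-1$ is a product of distinct irreducibles of degree at most $d$. By Hensel's lemma, each lifts uniquely to a monic divisor $f$ of $t^r-1$ over $\mathcal R$, and $\mathcal R[t]/(t^r-1)$ is the direct product of the rings $\mathcal R[t]/(f)$. The trace is therefore the sum of the traces on these rings.

Their elements have polynomial length, so each of these traces can be computed in polynomial time by running the program in $\mathcal R[t]/(f)$. The lifts $f$ can also be recognised in polynomial time. We test that $f$ is irreducible modulo $p$, and check that $t^r\equiv1\pmod f$ by repeated squaring.

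Let $\pi$ encode the pair $(p,f)$, with exactly one string for each pair. Let $\psi(\pi)$ be the least nonnegative integer which is congruent to the corresponding trace modulo $p^s$, and to 0 modulo $j/p^s$. Put $\psi(\pi)=0$ for all other strings. The Chinese remainder theorem completes the proof. □

We combine this with the classical fact that integer polynomials can approximate the constant $\frac12$ inside $(0,1)$. (See [12].)

**Proof of Lemma 6** Choose a power of two $m\ge4$, with polynomially many bits, such that $2^{-m}\sum_\omega|c(\omega)|\le2^{-b'}$. Put $s=1-2t$ and

$$\varphi(t)=\tfrac12(1-s^{2m}),\qquad B=(2m+1)\binom{2m}m,\qquad g_\omega(t)=t^m(1-t)^m\varphi(t)^{e(\omega)}.$$

The polynomial $\varphi$ is obtained by iterating $t\mapsto2t(1-t)$ exactly $\lg(2m)$ times. So $g_\omega$ is an integer polynomial, and repeated squaring gives a straight-line program for it of polynomial size.

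For $0\le t\le1$ and any integer $e\ge0$,

$$0\le2^{-e}-\varphi(t)^e\le e\,2^{-e}s^{2m}\le s^{2m}.$$

Since $t(1-t)=(1-s^2)/4$ and $B\le(2m+1)4^m$, we also have

$$B\,t^m(1-t)^ms^{2m}\le(2m+1)\big(s^2(1-s^2)\big)^m\le(2m+1)4^{-m}\le2^{-m}.$$

Finally $B\int_0^1t^m(1-t)^m\,dt=1$. Together these show that $B\int_0^1g_\omega(t)\,dt$ is within $2^{-m}$ of $2^{-e(\omega)}$.

Let $E$ be an integer with polynomially many bits which exceeds the degree of every $g_\omega$. Integrating term by term, we see that

$$Y'=\sum_\omega\sum_{j=1}^E\frac{c(\omega)\,B\,[t^{j-1}]g_\omega}j$$

is within $2^{-b'}$ of $Y$.

Now $B=[t^m]\big((2m+1)(1+t)^{2m}\big)$. So in each term we may use Lemma 8 to replace both $B$ and $[t^{j-1}]g_\omega$ by sums congruent to them modulo $j$. This changes $Y'$ by an integer. Multiplying out gives a succinct sum $S$, indexed by $\omega$, $j$ and two strings $\pi,\pi'$. □

This completes the proof of Theorem 2.

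## 6 What remains open

The problem of Theorem 2 can be solved in exponential time, by adding up the terms of Lemma 1 and running Euclid's algorithm. We do not know whether it lies in PSPACE. The difficulty is that no method is known for finding the simplest fraction in an interval using space polylogarithmic in the length of its endpoints.

Both reductions tolerate far more than one bit of error. In Section 4.2 any additive error $o(h)$ in the length is harmless, and in Section 5.1 the two cases are separated by more than $\lg\Gamma\ge2^L$ bits. These gaps are nevertheless tiny in proportion to the lengths themselves. We leave open whether it is still PSPACE-hard to estimate $\lg q_b(P)$ to within a constant factor.
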